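\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\set}{\mathcal}
\newcommand{\es}{\varnothing}
\newcommand{\eqdef}{\triangleq}
\newcommand{\card}[1]{|#1|}
\newcommand{\Hb}{\mathsf{H}_{\textnormal{b}}}
\newcommand{\Edge}{\mathsf{E}}

\begin{document}

\title{Information Inequalities via Subadditivity:\\ Short Proofs of Two Theorems of Sason}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a submodular function on the subsets of a finite set, with $f(\es)=0$, and let $g$ be
increasing and convex. Sason (2022) showed that the average of $g(f(\set{T})/k)$ over the $k$-element
subsets $\set{T}$ does not increase with $k$, together with three companion statements. The first part
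of this paper proves that theorem in full, directly from the definitions. The whole argument consists of
checking that one explicit set function is subadditive on disjoint sets, and then averaging. Han's
inequality, the chain rule and the many-point Jensen inequality are not needed as preliminary results.
The second part gives a short, entropy-free proof of Sason's bounds on the number of pairs at a given
Hamming distance in a subset of the binary cube. The refined bound requires a condition $m_d>\ell_d$ on
its two parameters, which is implicit in the original derivation.
\end{abstract}

\begin{IEEEkeywords}
Convexity, Hamming distance, Han's inequality, information inequalities, subadditivity, submodularity.
\end{IEEEkeywords}

\section{Introduction}
\label{section: introduction}

Inequalities that compare the entropy of a random vector with the entropies of its subvectors are
standard tools in information theory, combinatorics and probability
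\cite{BoucheronLM13,CoverT06,DemboCT91}. Many of them depend only on the submodularity of the entropy
\cite{Fujishige78}, and so they extend to all submodular functions that vanish on the empty set.

A central example is due to Han \cite{Han78}: the entropy per coordinate, averaged over the subvectors of
length $k$, does not increase with $k$. Dembo, Cover and Thomas \cite{DemboCT91} proved the same for
averages of exponentials of the entropy per coordinate. Madiman and Tetali \cite{MadimanT10} treated
submodular functions and arbitrary fractional partitions, and Kishi {\em et al.} \cite{KishiOY14} obtained
Han's monotonicity for submodular functions. The main theorem of Sason \cite[Theorem~1]{Sason22} unifies
these monotonicity results by allowing both a general submodular function $f$ and a general increasing
convex function $g$. More recently, Jakhar {\em et al.} \cite{JakharKCP26a} introduced such a function $g$
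into the inequalities of Madiman and Tetali.

The arguments in \cite{DemboCT91,Sason22,JakharKCP26a} have two stages. A linear inequality of Han's type is
established first, by the chain rule or by averaging over permutations. It is then passed through $g$ by
Jensen's inequality. The proof given here has a single stage. Inside a fixed $k$-element set, we write down a
set function whose value on the whole set is $k$ times a term of the $k$-th average, and whose values on the
singletons are terms of the $(k-1)$-th average. Its subadditivity on disjoint sets follows by using each of
the three hypotheses (submodularity, monotonicity and convexity) once, in its defining form. The theorem and
the final averaging step are not new; Section~\ref{subsection: connections} says what is borrowed and how
much is saved relative to each earlier argument.

The other principal result of \cite{Sason22} bounds the number of edges of a graph defined by Hamming
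distances on a subset of $\{-1,1\}^n$. It is derived there from a generalized Han inequality, and in
\cite{JakharKCP26a,JakharKCP26b} from versions of Shearer's lemma. We prove it, too, by splitting a set
into singletons and using the definition of convexity at each split. In doing so, we make explicit a
condition on the parameters without which the refined bound can fail.

Section~\ref{section: preliminaries} fixes the notation. Section~\ref{section: inequalities} states the main
theorem (Theorem~\ref{theorem: main}) and relates our proof to the literature, and
Section~\ref{section: proofs} contains the proofs. Section~\ref{section: graphs}, which does not depend on
Sections~\ref{section: inequalities} and~\ref{section: proofs}, treats the graph problem
(Theorem~\ref{theorem: graphs}).

\section{Preliminaries and Notation}
\label{section: preliminaries}

The following conventions apply throughout.
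\begin{itemize}
\item $[n] \eqdef \{1,\ldots,n\}$, and $2^{\Omega}$ is the family of all subsets of a finite set $\Omega$.
\item The words {\em increasing} and {\em decreasing} are meant in the weak sense.
\item Logarithms are to base~2, with $0\log 0 \eqdef 0$.
\item $\Hb(p) \eqdef -p\log p-(1-p)\log(1-p)$ for $p\in[0,1]$.
\end{itemize}

\begin{definition}[Sub/supermodularity]
A function $f\colon 2^{\Omega}\to\Reals$ is {\em submodular} if
\begin{equation} \label{eq: submodular}
f(\set{S})+f(\set{T})-f(\set{S}\cup\set{T})-f(\set{S}\cap\set{T}) \geq 0
\end{equation}
for all $\set{S},\set{T}\subseteq\Omega$. It is {\em supermodular} if the reverse inequality always holds.
\end{definition}

\begin{definition}[Convexity]
A real function $g$ on an interval is {\em convex} if
\begin{equation} \label{eq: convex}
(a+b)\, g\biggl(\frac{ax+by}{a+b}\biggr) \leq a\,g(x)+b\,g(y)
\end{equation}
for all $a,b>0$ and all $x,y$ in the interval. It is {\em concave} if $-g$ is convex.
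\end{definition}

\section{Inequalities via Subadditivity}
\label{section: inequalities}

\subsection{The Main Theorem}

\begin{theorem}[{Sason \cite[Theorem~1]{Sason22}}]
\label{theorem: main}
Given a set $\Omega$ of $n$ elements, a function $f\colon 2^{\Omega}\to\Reals$ such that $f(\es)=0$, and a
function $g\colon\Reals\to\Reals$, put
\begin{equation} \label{eq: t}
t_k \eqdef \frac1{\binom{n}{k}} \sum_{\set{T}\subseteq\Omega:\,\card{\set{T}}=k}
g\biggl(\frac{f(\set{T})}{k}\biggr), \qquad k\in[n].
\end{equation}
\begin{enumerate}[a)]
\item For submodular $f$ and increasing convex $g$, the sequence $\{t_k\}$ is decreasing. Consequently,
\begin{equation} \label{eq: endpoint}
\sum_{\set{T}\subseteq\Omega:\,\card{\set{T}}=k} g\biggl(\frac{f(\set{T})}{k}\biggr)
\geq \binom{n}{k}\, g\biggl(\frac{f(\Omega)}{n}\biggr), \qquad k\in[n].
\end{equation}
\item For submodular $f$ and decreasing concave $g$, the sequence is increasing.
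\item For supermodular $f$ and increasing concave $g$, the sequence is increasing.
\item For supermodular $f$ and decreasing convex $g$, the sequence is decreasing.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{subsection: proof of main}.
\end{IEEEproof}

For $g(x)=x$, the inequality $t_n\leq t_{n-1}$ of Item~a) is Han's inequality
\begin{equation} \label{eq: Han}
(n-1)\,f(\Omega) \leq \sum_{\omega\in\Omega} f(\Omega\setminus\{\omega\}).
\end{equation}
For additive $f$, the inequality $t_n\leq t_1$ is Jensen's inequality for $g$ with $n$ equal weights. Every
proof of Theorem~\ref{theorem: main} must therefore account for both. The earlier arguments take them as two
separate inputs, whereas here they come out of the same computation.

The next result, which is not used in proving Theorem~\ref{theorem: main}, shows that our comparison of $t_n$
with $t_{n-1}$ uses the smallest possible number of instances of \eqref{eq: submodular}.

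\begin{proposition}
\label{proposition: count}
Let $\card{\Omega}=n\geq2$. There is a list of $n-1$ pairs $(\set{S},\set{T})$ of subsets of $\Omega$ such that
$t_n\leq t_{n-1}$ whenever $f(\es)=0$, inequality \eqref{eq: submodular} holds for the listed pairs, and $g$ is
increasing and convex. No shorter list has this property, even if only $g(x)=x$ is considered.
\end{proposition}
\begin{IEEEproof}
See Section~\ref{subsection: proof of count}.
\end{IEEEproof}

\subsection{Connections to Earlier Proofs in the Literature}
\label{subsection: connections}

\begin{remark}
The proof in \cite{Sason22} introduces the averages $f_k$ of $f$ over the $k$-element sets. It shows that
$\{f_k\}$ is concave by averaging \eqref{eq: submodular} over all permutations, and deduces by a telescoping
calculation that $\{f_k/k\}$ is decreasing. This result is then applied to each restriction of $f$, followed by
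Jensen's inequality and double counting. Our proof has no counterpart of the sequence $\{f_k\}$ or of its
analysis. To compare $t_n$ with $t_{n-1}$, it uses $n-1$ instances of \eqref{eq: submodular}, against
$\binom{n}{2}2^{n-2}$ in \cite{Sason22}.
\end{remark}

\begin{remark}
In \cite[Corollary~1]{JakharKCP26a}, inequality \eqref{eq: endpoint} is recovered from Jensen's inequality and
\cite[Theorem~I]{MadimanT10}. Restricting to subsets and averaging then gives Theorem~\ref{theorem: main}.
This route also covers general fractional partitions, which we do not consider. Written out in full, however, it
includes conditional set functions, their chain rule, the fact that conditioning reduces their value, and the
proof of the fractional inequality. None of these is needed below.
\end{remark}

\begin{remark}
The closest earlier argument is that of Dembo, Cover and Thomas \cite{DemboCT91} (see also
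\cite[Section~17.6]{CoverT06}). It is written for the entropy and an exponential $g$, but it adapts readily to
Theorem~\ref{theorem: main}: one establishes the chain rule, deduces \eqref{eq: Han} by comparing marginal
increments, applies Jensen's inequality, and averages over subsets. We keep this last step, and we rely on the
same instances of \eqref{eq: submodular}. The saving is that the first three steps, which contain two separate
inductions (the chain rule and Jensen's inequality), are replaced by one subadditivity check and one induction.
Since the adapted argument is already short, this saving is smaller than in the two preceding comparisons.
\end{remark}

\begin{remark}
Two classical ideas lie behind the function $\Phi$ in \eqref{eq: u and Phi} below. The first is passage to
complements, which underlies the duality between upper and lower entropy bounds in \cite{Fujishige78} and
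\cite[Section~VII]{MadimanT10}. The second is the subadditivity of the perspective $(a,u)\mapsto a\,g(u/a)$ of a
convex function, familiar from the log-sum inequality \cite[Section~2.7]{CoverT06}. Our contribution is to
combine them in a single function that interpolates between consecutive terms of \eqref{eq: t}.
\end{remark}

\section{Proofs}
\label{section: proofs}

\subsection{Proof of Theorem~\ref{theorem: main}}
\label{subsection: proof of main}

Consider Item~a), and fix $\set{T}\subseteq\Omega$ with $\card{\set{T}}=k\geq2$. For nonempty
$\set{A}\subseteq\set{T}$, define
\begin{equation} \label{eq: u and Phi}
u(\set{A}) \eqdef \frac{f(\set{T}\setminus\set{A})+(\card{\set{A}}-1)\,f(\set{T})}{k-1},
\qquad
\Phi(\set{A}) \eqdef \card{\set{A}}\; g\biggl(\frac{u(\set{A})}{\card{\set{A}}}\biggr).
\end{equation}
Let $\set{A},\set{B}\subseteq\set{T}$ be disjoint, of sizes $a,b\geq1$. The sets $\set{T}\setminus\set{A}$ and
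$\set{T}\setminus\set{B}$ have union $\set{T}$ and intersection $\set{T}\setminus(\set{A}\cup\set{B})$, so
\eqref{eq: submodular} for these two sets says exactly that $u(\set{A}\cup\set{B})\leq u(\set{A})+u(\set{B})$.
Hence
\begin{equation} \label{eq: subadditive}
\Phi(\set{A}\cup\set{B}) \leq (a+b)\; g\biggl(\frac{u(\set{A})+u(\set{B})}{a+b}\biggr)
\leq \Phi(\set{A})+\Phi(\set{B}),
\end{equation}
where the first inequality holds because $g$ is increasing, and the second is \eqref{eq: convex}. Splitting off
one element at a time gives $\Phi(\set{T})\leq\sum_{\omega\in\set{T}}\Phi(\{\omega\})$. Since $f(\es)=0$, we have
$u(\set{T})=f(\set{T})$, so this reads
\begin{equation} \label{eq: local}
g\biggl(\frac{f(\set{T})}{k}\biggr) \leq
\frac1k \sum_{\omega\in\set{T}} g\biggl(\frac{f(\set{T}\setminus\{\omega\})}{k-1}\biggr).
\end{equation}
Average \eqref{eq: local} over all $k$-element sets $\set{T}$. By symmetry, all $(k-1)$-element sets receive
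the same weight on the right, and so $t_k\leq t_{k-1}$. This proves Item~a), with \eqref{eq: endpoint} being the
inequality $t_k\geq t_n$.

Items~b), c) and~d) are Item~a) applied to the pairs $(f,\,-g(x))$, $(-f,\,-g(-x))$ and $(-f,\,g(-x))$, whose
sequences are $\{-t_k\}$, $\{-t_k\}$ and $\{t_k\}$, respectively. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{proposition: count}}
\label{subsection: proof of count}

For $\set{T}=\Omega$, the preceding proof makes $n-1$ splits, each of which uses one instance of
\eqref{eq: submodular}. This gives the required list.

For the converse, we adapt Tverberg's proof \cite{Tverberg82} of the Graham--Pollak theorem \cite{GrahamP71}.
Let $\{(\set{S}_j,\set{T}_j)\}_{j=1}^m$ be a list with $m\leq n-2$, and write
$x(\set{S})\eqdef\sum_{\omega\in\set{S}}x_\omega$ for $x\in\Reals^{\Omega}$. The $m+1<n$ homogeneous linear
equations
\begin{equation}
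x(\Omega)=0, \qquad x(\set{S}_j\setminus\set{T}_j)=0 \quad (1\leq j\leq m)
\end{equation}
have a solution $x\neq0$. Take $f(\set{S})\eqdef-x(\set{S})^2$, so that $f(\es)=0$. The left side of
\eqref{eq: submodular} equals $2\,x(\set{S}\setminus\set{T})\,x(\set{T}\setminus\set{S})$, which vanishes for
every listed pair. Yet, when $g$ is the identity,
\begin{equation}
t_{n-1}=-\frac{1}{n(n-1)}\sum_{\omega\in\Omega}x_\omega^2<0=t_n,
\end{equation}
so the list does not have the stated property. \hfill\IEEEQED

\section{The Problem in Extremal Graph Theory}
\label{section: graphs}

\subsection{Problem Formulation}

Take a nonempty set $\set{A}\subseteq\{-1,1\}^n$ and $\tau\in[n]$. Form a graph $G$ on $\set{A}$ by joining two
distinct points when their Hamming distance is at most $\tau$. Denote its edge set by $\Edge(G)$, and for
$d\in[\tau]$ denote by $\Edge_d(G)$ the set of edges whose ends are at distance exactly $d$. The aim is to bound
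the sizes of these sets.

For $x\in\set{A}$ and $\set{D}\subseteq[n]$, let $x^{\set{D}}$ be $x$ with the coordinates in $\set{D}$ flipped,
and let $N_{\set{D}}(x)$ be the number of points of $\set{A}$ that agree with $x$ outside $\set{D}$. The
parameters used in \cite{Sason22} are positive integers $m_d,\ell_d$ such that, for all $x\in\set{A}$ and all
$\set{D}$ of size $d$,
\begin{equation} \label{eq: m and l}
N_{\set{D}}(x) \geq
\begin{cases}
m_d, & x^{\set{D}}\in\set{A},\\
\ell_d, & x^{\set{D}}\notin\set{A}.
\end{cases}
\end{equation}
The choice $m_d=2$, $\ell_d=1$ is always valid.

\subsection{Analysis}

Fix $d\in[\tau]$. Put $r\eqdef\binom{n-1}{d-1}$ and $\psi(s)\eqdef s\log s$, a convex function on $[0,\infty)$.

\begin{lemma} \label{lemma: fibers}
For nonempty $\set{A}\subseteq\{-1,1\}^n$, let $L_{\set{D}}(\set{A})\eqdef\sum_{x\in\set{A}}\log N_{\set{D}}(x)$.
Then
\begin{equation} \label{eq: fibers}
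\sum_{\set{D}\subseteq[n]:\,\card{\set{D}}=d} L_{\set{D}}(\set{A}) \leq r\,\psi(\card{\set{A}}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $L_{\set{D}}(\set{A})=\sum_{\set{F}}\psi(\card{\set{A}\cap\set{F}})$, where $\set{F}$ runs over the subcubes
obtained by fixing the coordinates outside $\set{D}$. We use induction on $\card{\set{A}}$. For a singleton, both
sides of \eqref{eq: fibers} vanish. Otherwise, the sign of some coordinate $i$ splits $\set{A}$ into nonempty parts
$\set{A}_+$ and $\set{A}_-$. Let $p_\pm\eqdef\card{\set{A}_\pm}/\card{\set{A}}$ and
\begin{equation}
\delta \eqdef -\card{\set{A}_+}\log p_+-\card{\set{A}_-}\log p_-
= \psi(\card{\set{A}})-\psi(\card{\set{A}_+})-\psi(\card{\set{A}_-}).
\end{equation}
If $i\notin\set{D}$, no subcube $\set{F}$ meets both parts, so
$L_{\set{D}}(\set{A})=L_{\set{D}}(\set{A}_+)+L_{\set{D}}(\set{A}_-)$. If $i\in\set{D}$, put
$a=\card{\set{A}_+\cap\set{F}}$ and $b=\card{\set{A}_-\cap\set{F}}$. By \eqref{eq: convex},
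\begin{equation} \label{eq: log-sum}
\psi(a+b) \leq p_+\,\psi\Bigl(\frac{a}{p_+}\Bigr)+p_-\,\psi\Bigl(\frac{b}{p_-}\Bigr)
= \psi(a)+\psi(b)-a\log p_+-b\log p_-,
\end{equation}
and summing over $\set{F}$ gives $L_{\set{D}}(\set{A})\leq L_{\set{D}}(\set{A}_+)+L_{\set{D}}(\set{A}_-)+\delta$.
Exactly $r$ of the sets $\set{D}$ contain $i$. By the induction hypothesis, the left side of \eqref{eq: fibers} is
therefore at most $r\bigl[\psi(\card{\set{A}_+})+\psi(\card{\set{A}_-})+\delta\bigr]=r\,\psi(\card{\set{A}})$.
\end{IEEEproof}

The left side of \eqref{eq: fibers} has one term $\log N_{\set{D}}(x)$ for each of the
$\binom{n}{d}\card{\set{A}}=\frac{n}{d}\,r\card{\set{A}}$ pairs $(x,\set{D})$. Exactly $2\card{\Edge_d(G)}$ of
these pairs have $x^{\set{D}}\in\set{A}$. Inserting \eqref{eq: m and l} yields
\begin{equation} \label{eq: undivided}
2\,\card{\Edge_d(G)}\,\log\frac{m_d}{\ell_d} \leq
\binom{n-1}{d-1}\,\card{\set{A}}\,\Bigl(\log\card{\set{A}}-\frac{n}{d}\log\ell_d\Bigr).
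\end{equation}
We can now collect the bounds of \cite[Theorem~2]{Sason22}.

\begin{theorem}
\label{theorem: graphs}
Let $\set{A}$, $\tau$ and $G$ be as above, and let $d\in[\tau]$.
\begin{enumerate}[a)]
\item All positive integers $m_d,\ell_d$ that satisfy \eqref{eq: m and l} also satisfy \eqref{eq: undivided}. If
$m_d>\ell_d$, then
\begin{equation} \label{eq: refined}
\card{\Edge_d(G)} \leq \frac{\binom{n-1}{d-1}\,\card{\set{A}}\,
\bigl(\log\card{\set{A}}-\frac{n}{d}\log\ell_d\bigr)}{2\log\frac{m_d}{\ell_d}}.
\end{equation}
\item In all cases,
\begin{equation} \label{eq: loose}
\card{\Edge_d(G)} \leq \frac12\binom{n-1}{d-1}\,\card{\set{A}}\log\card{\set{A}}.
\end{equation}
If $n\geq2$ and $\theta\eqdef\frac{\tau-1}{n-1}\leq\frac12$, then
$\card{\Edge(G)}\leq\frac12\,2^{(n-1)\Hb(\theta)}\,\card{\set{A}}\log\card{\set{A}}$.
\item For $m_d>\ell_d$, the bound \eqref{eq: refined} is strictly below the trivial bound
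$\frac12\binom{n}{d}\card{\set{A}}$ exactly when $\card{\set{A}}<m_d^{n/d}$. For \eqref{eq: loose}, the
corresponding condition is $\card{\set{A}}<2^{n/d}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Dividing \eqref{eq: undivided} by $2\log(m_d/\ell_d)>0$ gives \eqref{eq: refined}, and the choice $m_d=2$,
$\ell_d=1$ gives \eqref{eq: loose}. The bound on $\card{\Edge(G)}$ follows by summing \eqref{eq: loose} over $d$,
because for $\theta\leq\frac12$ (with $0^0=1$)
\begin{equation}
1 \geq \sum_{j=0}^{\tau-1}\binom{n-1}{j}\theta^j(1-\theta)^{n-1-j}
\geq 2^{-(n-1)\Hb(\theta)}\sum_{j=0}^{\tau-1}\binom{n-1}{j}.
\end{equation}
Finally, the comparison in Item~c) amounts to
$\log\card{\set{A}}-\frac{n}{d}\log\ell_d<\frac{n}{d}\log\frac{m_d}{\ell_d}$, that is, to
$\card{\set{A}}<m_d^{n/d}$.
\end{IEEEproof}

\subsection{Comparison with Earlier Work}

\begin{remark}
The condition $m_d>\ell_d$ is not written in \cite[Theorem~2]{Sason22}, although the derivation there divides by
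$\log(m_d/\ell_d)$. It is stated in the extension \cite[Theorem~8]{JakharKCP26b}, and it cannot be dropped. If
$m_d=\ell_d$, the right side of \eqref{eq: refined} is undefined. If $\set{A}$ is $\{-1,1\}^3$ with one point
removed and $d=2$, then $m_2=2$ and $\ell_2=3$ satisfy \eqref{eq: m and l}, while the right side of
\eqref{eq: refined} is negative because $7>3^{3/2}$.
\end{remark}

\begin{remark}
After division by $\card{\set{A}}$, inequality \eqref{eq: fibers} is the generalized Han inequality for a uniformly
random point of $\set{A}$. This is how it enters \cite{Sason22}, and the deduction of Theorem~\ref{theorem: graphs}
from it follows that paper. The direct proof of Lemma~\ref{lemma: fibers} replaces both the submodularity of the
entropy and the appeal to Han's inequality or Shearer's lemma. Splitting along a coordinate is the classical
induction for the case $d=1$ (see, e.g., \cite{ChungFGS88}), and \eqref{eq: log-sum} is the log-sum inequality with
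two terms.
\end{remark}

\end{document}
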